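\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The worst-case optimal parameter of the Ali--Pan iteration for absolute value equations on classes of nonsymmetric $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ali and Pan proposed two triangular iterative schemes, with parameters $\lambda$ and $E$, for the absolute value equation $Ax-|x|=b$. Liu, Luo and Chen studied the parameters of predictor-corrector variants which solve a system with $A$ at every step. We ask how fast the original schemes can be made. We consider all $M$-matrices whose diagonal $D_A$ is at most $d$, whose symmetric part is at least $\sigma I$ with $1<\sigma<d$, and whose relative asymmetry is at most $\eta$. For the first scheme we take $\lambda E=(D_A+\gamma I)^{-1}$. If $\eta(d-\sigma)\ge\max\{\sigma-1,4\}$, we find in closed form the unique $\gamma$ that minimizes the worst-case global convergence factor, and the minimal factor. For all $d,\sigma,\eta$ we determine the distance of the optimal factor from $1$ up to an absolute constant. For a convection-diffusion model with mesh size $h$, the first scheme attains the factor $1-ch$ from every starting point and in every ordering. The second scheme with $E=D_A^{-1}$ has worst-case factor at least $1-\sigma/d$ for every $\lambda$.
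\end{abstract}

\noindent\textbf{Keywords:} Absolute value equations; $M$-matrix; iterative method; global convergence factor; optimal iteration parameter

\section{Introduction}

This paper concerns the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b
\end{equation}
with data $A\in\R^{n\times n}$ and $b\in\R^n$, where the absolute value is taken componentwise. Its connection with the linear complementarity problem is explained in \cite{mame}, and \cite{survey} surveys its theory and algorithms.

Write $A=D_A-L_A-U_A$, with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular. For $M$-matrices, Ali and Pan \cite{alpa} used the splitting
\[
A=N_A-M_A,\qquad N_A=D_A-U_A+U_A^\top,\qquad M_A=L_A+U_A^\top
\]
to define two schemes, which we state in residual form. In both, $\lambda>0$, $E$ is a positive diagonal matrix and $x^{(0)}\in\R^n$ is arbitrary.

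\begin{alg}\label{alg:1}
For $k=0,1,2,\dots$, obtain $x^{(k+1)}$ from
\[
\big((\lambda E)^{-1}-M_A\big)\big(x^{(k+1)}-x^{(k)}\big)=b+|x^{(k)}|-Ax^{(k)}.
\]
\end{alg}

\begin{alg}\label{alg:2}
For $k=0,1,2,\dots$, obtain $x^{(k+1)}$ from
\[
\big(I-D_A^{-1}M_A\big)\big(x^{(k+1)}-x^{(k)}\big)=\lambda E\big(b+|x^{(k)}|-Ax^{(k)}\big).
\]
\end{alg}

A step of either scheme costs one product with $A$ and one triangular solve. Liu, Luo and Chen \cite{llc} pointed out that the experiments in \cite{alpa} were run with different, predictor-corrector methods, in which $M_Ax^{(k+1)}$ is replaced by $M_AA^{-1}(|x^{(k)}|+b)$. They proved convergence theorems for those methods, showed in two special cases that $\lambda=1$ minimizes their error bound, and asked for optimal parameters in greater generality. In both special cases the optimal method is the Picard iteration $x^{(k+1)}=A^{-1}(|x^{(k)}|+b)$ of \cite{rhf}. This leaves a natural question about the schemes that do not invert $A$:
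\begin{quote}
What is the best parameter for Algorithms~\ref{alg:1} and~\ref{alg:2} on $M$-matrices, and can it change the order of the number of iterations?
\end{quote}

We study the question on the following classes. For $1<\sigma<d$ and $0\le\eta\le1$, let $\M(d,\sigma,\eta)$ consist of the real square matrices $A=(a_{ij})$, of all orders, such that
\begin{equation}\label{eq:class}
a_{ii}\le d,\qquad \tfrac12(A+A^\top)\succeq\sigma I,\qquad
a_{ij}\le0\ \text{ and }\ |a_{ij}-a_{ji}|\le\eta\,|a_{ij}+a_{ji}|\quad(i\ne j).
\end{equation}
These are nonsingular $M$-matrices, and the class is invariant under reordering of the unknowns. The last condition means symmetry if $\eta=0$ and is no restriction if $\eta=1$. In Algorithm~\ref{alg:1} we take
\begin{equation}\label{eq:shift}
\lambda E=(D_A+\gamma I)^{-1}.
\end{equation}
When $D_A=dI$, this is the choice $E=D_A^{-1}$ used in \cite{llc}, with $\lambda=d/(d+\gamma)$. Throughout the paper,
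\begin{equation}\label{eq:const}
\beta=d-\sigma,\qquad \tau=1+\eta,\qquad \nu=\frac{(d-1)^2}{\beta^2}-1>0 .
\end{equation}

Our main result (Theorem~\ref{thm:opt}) is that, if $\eta\beta\ge\max\{\sigma-1,4\}$, the smallest global convergence factor that \eqref{eq:shift} can guarantee on $\M(d,\sigma,\eta)$, and the only parameter that guarantees it, are
\begin{equation}\label{eq:star}
r_*=\frac{\sqrt{(2+\eta)^2+\nu}-\sqrt{\eta^2+\nu}}{2},\qquad
\gamma_*=\frac{\beta^2(\tau^2-r_*^2)}{d-1}-1 .
\end{equation}
Without the restriction on $\eta\beta$, the optimal worst-case factor $R_{\rm opt}$ satisfies
\begin{equation}\label{eq:K}
\frac{\mathcal K}{5}\le\frac1{1-R_{\rm opt}}\le3\mathcal K,\qquad
\mathcal K=\frac{\sigma}{\sigma-1}+\sqrt{\frac{\beta}{\sigma-1}}+\frac{\eta\beta}{\sigma-1}
\end{equation}
(Theorem~\ref{thm:order}). The first term of $\mathcal K$ corresponds to the Picard iteration, the second is a square root of a condition number, and the third is the cost of asymmetry. In contrast, Algorithm~\ref{alg:2} with $E=D_A^{-1}$ cannot guarantee a factor below $1-\sigma/d$, even on the symmetric matrices of the class (Theorem~\ref{thm:alg2}).

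The closest classical results concern linear systems. Young \cite{young} found the optimal SOR parameter for consistently ordered matrices, and Kahan \cite{kahan} showed that it gives a square-root acceleration for symmetric $M$-matrices in any ordering. For symmetric $A$ and $E=D_A^{-1}$, the linear part of Algorithm~\ref{alg:1} is an AOR method \cite{hadj}. Projected SOR for symmetric complementarity problems goes back to Cryer \cite{cryer}; see \cite{skd} for recent work on accelerating it. For the AVE, the optimal parameters in \cite{cyh,llc,llch} minimize upper bounds for methods that solve with $A$. Wang and Xia \cite{waxi} prove global linear convergence of an inverse-free method under the second condition in \eqref{eq:class}, with a factor that depends on $n$. Rates that combine a square-root term with a term linear in the skew-symmetric part are known for first-order methods with an auxiliary sequence \cite{chwe}. We do not know an earlier determination of an exact optimal global factor for a triangular AVE iteration on nonsymmetric matrices.

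Two features prevent a direct use of the classical arguments: the equation is not the optimality condition of a convex energy when $A\ne A^\top$, and the term $|x|$ is lagged. We combine two known tools. One is a multiplier of Zames--Falb type \cite{zafa}, in the exponentially weighted off-by-one form of \cite{lrp}. The other is a field-of-values estimate in the spirit of \cite{kahan,eier}. The main point is to choose the multiplier so that neither estimate loses anything at $\gamma_*$.

Section~\ref{sec:pre} contains the auxiliary lemmas. Section~\ref{sec:conv} proves the global error bounds, and Section~\ref{sec:opt} proves the lower bounds and identifies the optimal parameter. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\textbf{Notation.} The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$. The spectral radius is $\rho(\cdot)$, and $v^\HH$ is the conjugate transpose of $v$. Between matrices, $\le$ and $|\cdot|$ are entrywise, while $\succeq$ is the semidefinite order. We put $x_+=\max\{x,0\}$, $x_-=\min\{x,0\}$ and $H_A=(A+A^\top)/2$.

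\section{Preliminaries}\label{sec:pre}

\begin{lemma}[{\cite[Proposition 3]{mame}}]\label{lem:mm}
If all singular values of $A$ exceed $1$, then \eqref{eq:ave} has exactly one solution for each $b$.
\end{lemma}

The lemma applies to every $A\in\M(d,\sigma,\eta)$, because $\|Ax\|\,\|x\|\ge x^\top Ax\ge\sigma\|x\|^2$. We denote the solution by $x^*$.

\begin{lemma}\label{lem:rstar}
The number $r_*$ in \eqref{eq:star} lies in $(0,1)$, and $r=r_*$ satisfies the equivalent equations
\begin{equation}\label{eq:quartic}
r^4+\tau^2=(1+\nu+\tau^2)r^2,\qquad (1-r^2)(\tau^2-r^2)=\nu r^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $X=\sqrt{(\tau+1)^2+\nu}$ and $Y=\sqrt{(\tau-1)^2+\nu}$. Then $Y<X<Y+2$, so $r_*=(X-Y)/2\in(0,1)$. Since $X^2-Y^2=4\tau$, we have $\tau/r_*=(X+Y)/2$. Hence $r_*^2+\tau^2/r_*^2=(X^2+Y^2)/2=1+\nu+\tau^2$.
\end{proof}

With the choice \eqref{eq:shift}, Algorithm~\ref{alg:1} involves the matrices
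\begin{equation}\label{eq:PQ}
P=D_A+\gamma I-M_A,\qquad Q=P-A+I=(\gamma+1)I+U_A-U_A^\top .
\end{equation}
For $0<r<1$, $q=r/\tau$ and $w\in[-1,1]$, define
\begin{equation}\label{eq:Sigma}
\Sigma(w)=r(d+\gamma)-(\gamma+1)w-\tau\beta\sqrt{1-(1-q^2)w^2}.
\end{equation}
This function is convex. Indeed,
\begin{equation}\label{eq:deriv}
\Sigma'(w)=-(\gamma+1)+\frac{\tau\beta(1-q^2)w}{\sqrt{1-(1-q^2)w^2}},\qquad
\Sigma''(w)\ge\tau\beta(1-q^2)=\frac{\beta(\tau^2-r^2)}{\tau}.
\end{equation}
For $\zeta$ on the unit circle we always write
\begin{equation}\label{eq:cw}
\zeta=c+\ii s,\qquad w=\frac{c-q}{1-qc}\in[-1,1].
\end{equation}

\begin{lemma}\label{lem:fov}
Let $A\in\M(d,\sigma,\eta)$, $\gamma\ge0$ and $0<r<1$. Then $1+\|P\|\le3d+\gamma$. Moreover, for $|\zeta|=1$ and every unit vector $v\in\C^n$,
\begin{equation}\label{eq:fov}
\re\big[(\bar\zeta-q)\,v^\HH(r\zeta P-Q)v\big]\ge(1-qc)\Sigma(w).
\end{equation}
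This inequality is strict if $H_A\succ\sigma I$.
\end{lemma}

\begin{proof}
We have $0\le M_A\le M_A+M_A^\top=2(D_A-H_A)$. The norm of the nonnegative symmetric matrix $D_A-H_A$ is its largest eigenvalue, which is at most $\beta$. Hence $1+\|P\|\le1+d+\gamma+2\beta\le3d+\gamma$.

Write $M_A=(m_{ij})$ and put
\[
X=\sum_{i>j}m_{ij}\re(\bar v_iv_j),\qquad
Y=\sum_{i>j}m_{ij}\,|\im(\bar v_iv_j)|,\qquad
\delta=d-v^\HH D_Av\ge0 .
\]
The triangle inequality in $\R^2$ gives
\[
\sqrt{X^2+Y^2}\le|v|^\top M_A|v|=|v|^\top(D_A-H_A)|v|\le v^\HH D_Av-\sigma=\beta-\delta .
\]
Therefore
\begin{equation}\label{eq:disc}
(X+\delta)^2+Y^2\le\beta^2,
\end{equation}
with strict inequality if $H_A\succ\sigma I$.

By \eqref{eq:PQ},
\[
v^\HH Pv=d+\gamma-(X+\delta)-\ii\im(v^\HH M_Av),\qquad
v^\HH Qv=\gamma+1-2\ii\im(v^\HH U_A^\top v).
\]
So the left side of \eqref{eq:fov} equals
\[
r(1-qc)\big(d+\gamma-(X+\delta)\big)-(c-q)(\gamma+1)+s\im\big(v^\HH(2U_A^\top-rqM_A)v\big).
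\]
Here $2U_A^\top-rqM_A=(1-rq)M_A+(U_A^\top-L_A)$, and $|U_A^\top-L_A|\le\eta M_A$ by \eqref{eq:class}. Thus the last term is at least $-(\tau-rq)|s|Y$. By \eqref{eq:disc} and the Cauchy--Schwarz inequality, the left side of \eqref{eq:fov} is at least
\[
(1-qc)\big(r(d+\gamma)-(\gamma+1)w\big)-\beta\sqrt{r^2(1-qc)^2+(\tau-rq)^2s^2},
\]
and it is strictly larger if \eqref{eq:disc} is strict. Finally, $r=\tau q$, $\tau-rq=\tau(1-q^2)$ and $(1-q^2)s^2=(1-qc)^2(1-w^2)$. The square root therefore equals $\tau(1-qc)\sqrt{1-(1-q^2)w^2}$.
\end{proof}

\section{Convergence analysis of Algorithm~\ref{alg:1}}\label{sec:conv}

We begin with a criterion that needs no sign or symmetry assumption on the matrices.

\begin{theorem}\label{thm:crit}
Let $x^*$ solve \eqref{eq:ave}, let $P\in\R^{n\times n}$ be nonsingular, and put $Q=P-A+I$. Suppose that $\rho(P^{-1}Q)<r<1$, that $0\le\alpha\le r$, and that
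\begin{equation}\label{eq:crit}
\re\big[(1-\alpha\zeta)(2v+h)^\HH h\big]\ge0,\qquad\text{where } h=(r\zeta P-Q)v,
\end{equation}
for all $|\zeta|=1$ and $v\in\C^n$. Then every sequence with $P(x^{(k+1)}-x^{(k)})=b+|x^{(k)}|-Ax^{(k)}$ satisfies
\[
\|x^{(k)}-x^*\|\le\frac{1+\|P\|}{1-\alpha}\,r^k\,\|x^{(0)}-x^*\|\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
Put
\[
e_k=r^{-k}(x^{(k)}-x^*),\qquad f_k=r^{-k}(x^{(k)}_--x^*_-),\qquad g_k=r^{-k}(x^{(k)}_+-x^*_+).
\]
Then $\|f_k\|\le\|e_k\|$ and $\|g_k\|\le\|e_k\|$. Since $x-|x|=2x_-$, the iteration gives
\begin{equation}\label{eq:fg}
f_k=\tfrac12(Qe_k-rPe_{k+1}),\qquad g_k=e_k-f_k .
\end{equation}

First we use complementarity. The numbers
\[
a_k=-r^{-2k}(x^{(k)}_-)^\top x^*_+,\qquad c_k=-r^{-2k}(x^*_-)^\top x^{(k)}_+
\]
are nonnegative, and $f_k^\top g_k=a_k+c_k$. Since $(x^{(k)}_-)^\top x^{(k-1)}_+\le0$, we also have $f_k^\top g_{k-1}\le ra_k+r^{-1}c_{k-1}$. As $\alpha\le r$, it follows that
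\begin{equation}\label{eq:tele}
f_k^\top(g_k-\alpha g_{k-1})\ge c_k-c_{k-1}\qquad(k\ge1).
\end{equation}

Next, let $(\tilde e_k)_{k\in\mathbb Z}$ be any summable sequence in $\R^n$. Define $\tilde f_k$ and $\tilde g_k$ from it by \eqref{eq:fg}, and put $S_k=\tilde f_k^\top(\tilde g_k-\alpha\tilde g_{k-1})$. If $v(\zeta)=\sum_k\tilde e_k\zeta^{-k}$, then the corresponding transforms of $(\tilde f_k)$ and $(\tilde g_k)$ are $-h/2$ and $v+h/2$. Parseval's identity and \eqref{eq:crit} give
\begin{equation}\label{eq:parseval}
\sum_{k\in\mathbb Z}S_k=-\frac1{8\pi}\int_{|\zeta|=1}\re\big[(1-\alpha\zeta)(2v+h)^\HH h\big]\,|d\zeta|\le0 .
\end{equation}

Fix $K\ge0$. Take $\tilde e_k=0$ for $k<0$ and $\tilde e_k=e_k$ for $0\le k\le K+1$. Continue the sequence by $rP\tilde e_{k+1}=Q\tilde e_k-2\tilde f_k$, with
\[
\tilde f_{K+1}=\tfrac12(e_{K+1}-\alpha g_K),\qquad \tilde f_k=0\quad(k>K+1).
\]
This sequence is summable because $\rho(P^{-1}Q)<r$. We have $S_k=0$ for $k<-1$ and for $k>K+1$. Since $\tilde g_{-1}=-\tilde f_{-1}=\frac r2Pe_0$,
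\[
S_{-1}\ge-\tfrac14\|Pe_0\|^2,\qquad
S_0\ge c_0-\tfrac12\|e_0\|\,\|Pe_0\|,\qquad
S_{K+1}=\tfrac14\|e_{K+1}-\alpha g_K\|^2 .
\]
By \eqref{eq:tele}, $S_1+\dots+S_K\ge c_K-c_0\ge-c_0$. Inserting these bounds in \eqref{eq:parseval}, we obtain
\[
\|e_{K+1}-\alpha g_K\|\le(1+\|P\|)\|e_0\|.
\]
Thus $\|e_{K+1}\|\le\alpha\|e_K\|+(1+\|P\|)\|e_0\|$ for every $K\ge0$, and the claim follows by induction.
\end{proof}

On the class $\M(d,\sigma,\eta)$ the criterion reduces to a scalar inequality.

\begin{lemma}\label{lem:test}
Let $\gamma\ge0$, $0<r<1$ and $q=r/\tau$. Suppose that there are $\alpha\in[0,r]$ and $\kappa>0$ such that
\begin{equation}\label{eq:test}
2\kappa(1-qc)(1-\alpha c)\,\Sigma(w)\ge\big|1-\alpha\zeta-\kappa(\bar\zeta-q)\big|^2\qquad(|\zeta|=1).
\end{equation}
Then, for all $A\in\M(d,\sigma,\eta)$, $b$ and $x^{(0)}$, Algorithm~\ref{alg:1} with \eqref{eq:shift} satisfies
\begin{equation}\label{eq:bound}
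\|x^{(k)}-x^*\|\le\frac{3d+\gamma}{1-r}\,r^k\,\|x^{(0)}-x^*\|\qquad(k\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $H_A\succ\sigma I$. We check the hypotheses of Theorem~\ref{thm:crit} for the matrices \eqref{eq:PQ}.

Let $\|v\|=1$, $h=(r\zeta P-Q)v$ and $\xi=v^\HH h$. Put $\Pi=1-\alpha\zeta$ and $\Pi_0=\kappa(\bar\zeta-q)$. Using $\|h\|\ge|\xi|$ and completing the square, we get
\[
\re\big[\Pi(2v+h)^\HH h\big]\ge2\re(\Pi\xi)+(1-\alpha c)|\xi|^2
\ge2\re(\Pi_0\xi)-\frac{|\Pi-\Pi_0|^2}{1-\alpha c}.
\]
The last expression is nonnegative by \eqref{eq:fov} and \eqref{eq:test}. So \eqref{eq:crit} holds.

Now let $Qv=zPv$ with $\|v\|=1$. Condition \eqref{eq:test} implies $\Sigma(w)\ge0$, so the strict form of \eqref{eq:fov} gives
\[
\re\big[(v^\HH Pv)(\bar\zeta-q)(r\zeta-z)\big]>0\qquad(|\zeta|=1).
\]
Hence $(\bar\zeta-q)(r\zeta-z)$ does not vanish on the unit circle and has winding number $0$ about the origin. The first factor has winding number $-1$. The second must then have winding number $1$, that is, $|z|<r$. Theorem~\ref{thm:crit} and Lemma~\ref{lem:fov} now give \eqref{eq:bound}.

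In general, apply this to $A_t=(1-t)A+tdI$ and $b_t=A_tx^*-|x^*|$ with $0<t<1$. The matrix $A_t$ belongs to the class and $H_{A_t}\succ\sigma I$. Each iterate depends continuously on $t$, so \eqref{eq:bound} follows as $t\to0$.
\end{proof}

The first application covers all $d,\sigma,\eta$ and all sufficiently large $\gamma$.

\begin{theorem}\label{thm:large}
Let $\gamma\ge0$ and $r=(\gamma+1)/(\gamma+\sigma)$. If
\begin{equation}\label{eq:threshold}
r\gamma\ge\beta(\tau^2-r^2),
\end{equation}
then \eqref{eq:bound} holds for all $A\in\M(d,\sigma,\eta)$, $b$ and $x^{(0)}$. Condition \eqref{eq:threshold} is satisfied whenever
\begin{equation}\label{eq:gamma0}
\gamma\ge\gamma_0:=\beta(\tau^2-1)+\sqrt{(\tau^2+1)\beta(\sigma-1)}.
\end{equation}
\end{theorem}

\begin{proof}
We have $\Sigma(1)=r(\gamma+\sigma)-(\gamma+1)=0$. By \eqref{eq:deriv} and \eqref{eq:threshold},
\[
\Sigma'(1)=-(\gamma+1)+\beta(\tau^2-r^2)/r\le-1 .
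\]
Convexity gives $\Sigma(w)\ge1-w$ on $[-1,1]$.

Take $\alpha=q$ and $\kappa=1$. The right side of \eqref{eq:test} is $|1-\bar\zeta|^2|1-q\zeta|^2$. Since $|1-q\zeta|^2\le(1+q)(1-qc)$ and $(1-c)(1+q)=(1-qc)(1-w)$, it is at most
\[
2(1-c)(1+q)(1-qc)=2(1-qc)^2(1-w)\le2(1-qc)^2\Sigma(w).
\]
So Lemma~\ref{lem:test} applies.

Finally, \eqref{eq:threshold} can be rewritten as
\[
\gamma\ge\beta(\tau^2-1)+\beta(\sigma-1)\Big(\frac{\tau^2}{\gamma+1}+\frac1{\gamma+\sigma}\Big).
\]
If $\gamma\ge\gamma_0$, the last term is at most $(\tau^2+1)\beta(\sigma-1)/\gamma\le\sqrt{(\tau^2+1)\beta(\sigma-1)}$.
\end{proof}

\begin{remark}
The number $(\gamma+1)/(\gamma+\sigma)$ is also the standard contraction bound for the shifted Picard iteration $(A+\gamma I)x^{(k+1)}=\gamma x^{(k)}+|x^{(k)}|+b$. Under \eqref{eq:threshold}, one triangular solve per step therefore guarantees the same factor as an exact solve with $A+\gamma I$.
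\end{remark}

At $\gamma_*$ the function $\Sigma$ has a double zero inside $(-1,1)$. We choose $\alpha$ and $\kappa$ so that the right side of \eqref{eq:test} vanishes to second order at the same point.

\begin{theorem}\label{thm:star}
Suppose that $\eta\beta\ge\max\{\sigma-1,4\}$. Then $\gamma_*>0$, and \eqref{eq:bound} holds with $\gamma=\gamma_*$ and $r=r_*$ for all $A\in\M(d,\sigma,\eta)$, $b$ and $x^{(0)}$.
\end{theorem}

\begin{proof}
Write $r=r_*$, $\gamma=\gamma_*$ and $q=r/\tau$. The assumption $\eta\beta\ge\sigma-1$ says that $d-1\le\tau\beta$, that is, $1+\nu\le\tau^2$. The first equation in \eqref{eq:quartic} then gives
\begin{equation}\label{eq:adm}
1+q^2r^2\le2r^2 .
\end{equation}
In particular $r^2\ge1/2$ and $qr=r^2/\tau\ge1/4$. The assumption $\eta\beta\ge4$ gives
\begin{equation}\label{eq:six}
\frac{\beta(\tau^2-r^2)}{\tau}\ge\eta\beta\,\frac{2+\eta}{1+\eta}\ge6 .
\end{equation}
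Together with $d-1\le\tau\beta$, this shows that $\gamma+1\ge6$.

By \eqref{eq:quartic}, $\tau^2\big(1-(1-q^2)r^2\big)=(1+\nu)r^2$. Hence
\[
\tau\beta\sqrt{1-(1-q^2)r^2}=(d-1)r .
\]
It follows that $\Sigma(r)=0$ and $\Sigma'(r)=-(\gamma+1)+\beta^2(\tau^2-r^2)/(d-1)=0$. By \eqref{eq:deriv} and \eqref{eq:six},
\begin{equation}\label{eq:quad}
\Sigma(w)\ge3(w-r)^2\qquad(-1\le w\le1).
\end{equation}

Define $c_0$, $\alpha$ and $\kappa$ by
\[
c_0=\frac{r+q}{1+qr},\qquad
\frac1\alpha=2c_0-q=\frac{2r+q-q^2r}{1+qr},\qquad \kappa=\alpha .
\]
Inequality \eqref{eq:adm} is equivalent to $1/\alpha\ge1/r$, so $0<\alpha\le r$. Moreover,
\[
1-\alpha\zeta-\kappa(\bar\zeta-q)=2\alpha(c_0-c),\qquad
c-c_0=\frac{(1-qc)(w-r)}{1+qr}.
\]
Thus \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:need}
\Sigma(w)\ge\frac2{(1+qr)^2}\cdot\frac{1-qc}{\alpha^{-1}-c}\,(w-r)^2 .
\end{equation}
The function $(1-qc)/(\alpha^{-1}-c)$ is monotone on $[-1,1]$. Its value at $c=-1$ is at most $1$. Since
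\[
\alpha^{-1}-1=\frac{(1-q)(2r+qr-1)}{1+qr},
\]
its value at $c=1$ is $(1+qr)/(2r+qr-1)\ge1$. The coefficient of $(w-r)^2$ in \eqref{eq:need} is therefore at most
\[
\frac2{(1+qr)(2r+qr-1)}\le\frac2{\frac54\left(\sqrt2-\frac34\right)}<3 .
\]
So \eqref{eq:quad} implies \eqref{eq:need}, and Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{The optimal iteration parameters}\label{sec:opt}

Call $r>0$ a \emph{convergence factor} of a scheme for the matrix $A$ if, for each $b$, there is a constant $C$ such that
\[
\|x^{(k)}-x^*\|\le Cr^k\|x^{(0)}-x^*\|\qquad\text{for all }x^{(0)}\text{ and }k .
\]
The constant may depend on $A$ and $b$. For $\gamma>-d$, let $R(\gamma)\in[0,\infty]$ be the infimum of the numbers $r$ that are convergence factors of Algorithm~\ref{alg:1} with \eqref{eq:shift} for every $A\in\M(d,\sigma,\eta)$ such that $D_A+\gamma I$ has positive diagonal. Put $R_{\rm opt}=\inf_{\gamma>-d}R(\gamma)$.

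Lower bounds come from linearization. Let $\epsilon\in\{1,-1\}$ and choose $b$ so that $x^*=\epsilon(1,\dots,1)^\top$. Near $x^*$ the error is multiplied at each step by
\begin{equation}\label{eq:T}
T=P^{-1}\big((\gamma+\epsilon)I+U_A-U_A^\top\big).
\end{equation}
For each $k$, the first $k$ steps are of this form if the initial error is small enough. Hence any convergence factor $r$ satisfies $\|T^k\|\le Cr^k$ for all $k$, and so $r\ge\rho(T)$.

\subsection{The optimal iteration parameter for Algorithm~\ref{alg:1}}

The extremal matrices are long cycles. The limit argument below is of the kind introduced in \cite{bkw}; we give it in full.

\begin{lemma}\label{lem:ring}
Let $\gamma>-d$, let $\epsilon=1$ if $\gamma\ge0$ and $\epsilon=-1$ otherwise, and put
\[
z(\zeta)=\frac{\gamma+\epsilon+\frac12\tau\beta(\zeta-\zeta^{-1})}{d+\gamma-\beta\zeta^{-1}} .
\]
If $|\zeta|=1$ and the denominator is nonzero, then $z(\zeta)$ is a limit of eigenvalues of matrices \eqref{eq:T} with $A\in\M(d,\sigma,\eta)$ and $D_A=dI$.
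\end{lemma}

\begin{proof}
Put $\theta=d+\gamma$, $g=\gamma+\epsilon\ne0$ and $u=\tau\beta/2$. For $n\ge3$ and $0<t\le\beta/2$, let $A$ have the entries
\[
a_{jj}=d,\qquad a_{j+1,j}=-\tfrac12(1-\eta)\beta,\qquad a_{j,j+1}=-u,\qquad a_{1n}=a_{n1}=-t,
\]
and zeros elsewhere. By Gershgorin's theorem $H_A\succeq\sigma I$, so $A\in\M(d,\sigma,\eta)$.

Put $p=\beta z-u$ and $p'=t(2z-1)$. The matrix $P(zI-T)$ has diagonal $z\theta-g$, subdiagonal $-p$ and superdiagonal $-u$. Its entries in positions $(1,n)$ and $(n,1)$ are $-t$ and $-p'$. Its determinant is therefore
\[
F_n=\Delta_n-tp'\Delta_{n-2}-tp^{n-1}-p'u^{n-1},
\]
where $\Delta_j$ is the determinant of the tridiagonal Toeplitz matrix of order $j$ with the same three diagonals.

Substitute $z=z(\zeta)$, with $\zeta$ complex. Then $\mu_1=p/\zeta$ and $\mu_2=u\zeta$ have sum $z\theta-g$ and product $pu$. So $\Delta_j=(\mu_1^{j+1}-\mu_2^{j+1})/(\mu_1-\mu_2)$ whenever $\mu_1\ne\mu_2$. With $m=n-1$, this yields
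\begin{equation}\label{eq:det}
F_n=p^m\big(\chi_1\zeta^{-m}-t\big)+u^m\big(\chi_2\zeta^m-p'\big),\qquad
\chi_1=\frac{\mu_1^2-tp'}{\mu_1-\mu_2},\quad
\chi_2=\frac{\mu_2^2-tp'}{\mu_2-\mu_1}.
\end{equation}
Also
\[
p=-u\,\frac{\theta-2g/\tau-\beta\zeta}{\theta-\beta\zeta^{-1}} .
\]
Since $g\ne0$, the equality $|p|=u$ holds at no more than two points of the unit circle. The same is true of the equality $z(\zeta)=1/2$. The set of limits of eigenvalues is closed, so it suffices to treat a root of unity $\zeta_0$ at which $z$ is finite, $|p|\ne u$ and $z\ne1/2$. At such a point $\mu_1\ne\mu_2$ and $p'\ne0$.

Suppose that $|p|>u$ at $\zeta_0$. Then $\mu_1\ne0$, and we can fix $t$ so that $\chi_1(\zeta_0)\ne0$. Put $\zeta=\zeta_0e^{\omega/m}$ and let $m\to\infty$ through multiples of the order of $\zeta_0$. By \eqref{eq:det},
\[
F_n/p^m\to\chi_1(\zeta_0)e^{-\omega}-t
\]
locally uniformly in $\omega\in\C$. The limit is nonconstant and has a zero. By Hurwitz's theorem, $F_n$ has zeros $\zeta_n\to\zeta_0$, and the numbers $z(\zeta_n)$ are the required eigenvalues.

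If $|p|<u$ at $\zeta_0$, fix $t$ so that $\chi_2(\zeta_0)\ne0$ and argue in the same way with $F_n/u^m\to\chi_2(\zeta_0)e^\omega-p'(\zeta_0)$.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $1<\sigma<d$ and $0\le\eta\le1$.
\begin{enumerate}
\item[(a)] For every $\gamma>-d$, we have $R(\gamma)\ge1/\sigma$ and $R(\gamma)\ge r_*$. The second inequality is strict if $\gamma\ne\gamma_*$.
\item[(b)] If $\gamma\ge0$ satisfies the condition of Theorem~\ref{thm:large}, then $R(\gamma)=(\gamma+1)/(\gamma+\sigma)$.
\item[(c)] If $\eta\beta\ge\max\{\sigma-1,4\}$, then $\gamma_*$ is the unique minimizer of $R$, and $R(\gamma_*)=r_*$. For $D_A=dI$ and $E=D_A^{-1}$, this parameter is
\begin{equation}\label{eq:lambda}
\lambda_*=\frac{d(d-1)}{\tau^2\beta^2}\,r_*^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds we may assume $R(\gamma)<\infty$. Lemma~\ref{lem:ring} and continuity give, for all real $\phi$,
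\begin{equation}\label{eq:lower}
R(\gamma)^2\big((d+\gamma-\beta\cos\phi)^2+\beta^2\sin^2\phi\big)\ge(|\gamma|+1)^2+\tau^2\beta^2\sin^2\phi .
\end{equation}
Taking $\phi=0$, we get $R(\gamma)\ge(|\gamma|+1)/(|\gamma|+\sigma)\ge1/\sigma$. Together with Theorem~\ref{thm:large}, this proves (b).

Now put $a=d-1$, $y=\gamma+1$, $y_*=\gamma_*+1$ and $r=r_*$. Choose $\cos\phi=\beta/a$, and let $\delta=\sin^2\phi=\beta^2\nu/a^2>0$. Then \eqref{eq:lower} implies
\[
R(\gamma)^2\ge\frac{y^2+\tau^2\beta^2\delta}{(y+a\delta)^2+\beta^2\delta}.
\]
By \eqref{eq:star} and \eqref{eq:quartic}, $ay_*=\beta^2(\tau^2-r^2)$ and $(1-r^2)y_*=a\delta r^2$. Comparing coefficients of $y$ therefore gives the identity
\[
y^2+\tau^2\beta^2\delta-r^2\big((y+a\delta)^2+\beta^2\delta\big)=(1-r^2)(y-y_*)^2 .
\]
This proves (a). The first assertion of (c) follows from (a) and Theorem~\ref{thm:star}. Finally,
\[
d+\gamma_*=\frac{\beta^2}{a}(1+\nu+\tau^2-r^2)=\frac{\tau^2\beta^2}{ar^2}
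\]
by \eqref{eq:quartic}, which gives \eqref{eq:lambda}.
\end{proof}

\begin{remark}
The lower bounds use only the linear behavior near $x^*$. In cases (b) and (c), changes of sign along the iteration therefore do not worsen the worst-case factor. The constant in \eqref{eq:bound} is moreover independent of $n$, $b$ and the ordering.
\end{remark}

\begin{theorem}\label{thm:order}
The bounds \eqref{eq:K} hold for all $1<\sigma<d$ and $0\le\eta\le1$, and the upper one is achieved with $\gamma=\gamma_0$ from \eqref{eq:gamma0}. If $\eta=0$, $\sigma$ is fixed and $d\to\infty$, then
\[
1-R_{\rm opt}\sim1-R(\gamma_0)\sim\sqrt{\frac{\sigma-1}{2d}} .
\]
\end{theorem}

\begin{proof}
Since $\tau^2-1\le3\eta$ and $\tau^2+1\le5$, Theorem~\ref{thm:opt}(b) gives
\[
\frac1{1-R(\gamma_0)}=\frac{\gamma_0+\sigma}{\sigma-1}
\le\frac{\sigma+3\eta\beta}{\sigma-1}+\sqrt{\frac{5\beta}{\sigma-1}}\le3\mathcal K .
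\]

Put $J=1/(1-R_{\rm opt})$. By Theorem~\ref{thm:opt}(a), $J\ge\sigma/(\sigma-1)>1$ and $J\ge1/\varepsilon$, where $\varepsilon=1-r_*^2$. If $\beta\le\sigma-1$, then $\mathcal K\le J+2\le3J$. If $\beta>\sigma-1$, then \eqref{eq:quartic} gives
\[
\varepsilon(2\eta+\varepsilon)\le\nu=\frac{(\sigma-1)(2\beta+\sigma-1)}{\beta^2}\le\frac{3(\sigma-1)}\beta .
\]
Hence $\sqrt{\beta/(\sigma-1)}\le\sqrt3J$ and $\eta\beta/(\sigma-1)\le\frac32J$, so that $\mathcal K\le5J$.

For $\eta=0$ we have
\[
1-R(\gamma_0)=\frac{\sigma-1}{\sigma+\sqrt{2\beta(\sigma-1)}},\qquad
1-r_*=\frac{\sqrt\nu}2+O(\nu).
\]
Both are asymptotic to $\sqrt{(\sigma-1)/(2d)}$, and $r_*\le R_{\rm opt}\le R(\gamma_0)$.
\end{proof}

\subsection{A lower bound for Algorithm~\ref{alg:2}}

With $E=D_A^{-1}$ and $\lambda=1$, the two algorithms coincide. Varying $\lambda$ has a different effect in each.

\begin{theorem}\label{thm:alg2}
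Let $E=D_A^{-1}$ and $\lambda>0$. If $r$ is a convergence factor of Algorithm~\ref{alg:2} for all $A\in\M(d,\sigma,0)$ with $D_A=dI$, then $r\ge1-\sigma/d$.
\end{theorem}

\begin{proof}
At $x^*=(1,\dots,1)^\top$, the linearization of Algorithm~\ref{alg:2} is $I-\lambda(I-T)$, where $T$ is given by \eqref{eq:T} with $\gamma=0$ and $\epsilon=1$. Apply Lemma~\ref{lem:ring} with $\eta=0$ and $\zeta=e^{\ii\phi}$. Since
\[
1-z(\zeta)=\frac{d-1-\beta\cos\phi}{d-\beta e^{-\ii\phi}}
\]
has a real numerator, we obtain
\[
r\ge\big|1-\lambda(1-z(\zeta))\big|\ge\frac{\beta|\sin\phi|}{|d-\beta e^{-\ii\phi}|}.
\]
For $\cos\phi=\beta/d$, the right side equals $\beta/d=1-\sigma/d$.
\end{proof}

\section{Examples}\label{sec:ex}

The examples below evaluate the preceding formulas. No new numerical experiments were run.

\begin{example}
Consider $-\Delta u+w_1u_x+w_2u_y-|u|=f$ on the unit square, with zero boundary values and constants $w_1,w_2$. Let $W=\max\{|w_1|,|w_2|\}>0$. Discretize by central differences with mesh size $h<1/2$ and $Wh\le2$, and number the grid points in any order. Then $D_A=dI$ and $A\in\M(d,\sigma,\eta)$, where
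\[
d=4h^{-2},\qquad \sigma=8h^{-2}\sin^2(\pi h/2),\qquad \eta=Wh/2 .
\]
As $h\to0$, we have $\sigma\to2\pi^2$ and $\eta\beta\to\infty$. So Theorem~\ref{thm:star} applies on all sufficiently fine meshes, with
\begin{align*}
r_*&=1-\frac h4\Big(\sqrt{W^2+4\pi^2-2}-W\Big)+O(h^2),\\
\lambda_*&=1-\frac h2\Big(\sqrt{W^2+4\pi^2-2}+W\Big)+O(h^2).
\end{align*}
By \eqref{eq:bound}, $O\big(h^{-1}\log(1/(h\varepsilon))\big)$ steps of Algorithm~\ref{alg:1} reduce any initial error by the factor $\varepsilon\in(0,1)$. On the same class, Algorithm~\ref{alg:2} with $E=D_A^{-1}$ cannot guarantee a factor better than $1-O(h^2)$.
\end{example}

\begin{example}
For $d=102$, $\sigma=2$ and $\eta=0.1$, Theorem~\ref{thm:opt}(c) gives $r_*\approx0.9656$ and $\lambda_*\approx0.794$. The choice $\lambda=1$ does not even guarantee stability on this class: \eqref{eq:lower} with $\cos\phi=100/101$ gives $R(0)>1.07$.
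\end{example}

\begin{example}
The matrix used for Table~1 of \cite{llc} belongs to $\M(12,8,\frac12)$, and the value $\lambda=0.5$ used there corresponds to $\gamma=12$. Then $r=0.65$, and \eqref{eq:threshold} reads $7.8\ge7.31$. Theorem~\ref{thm:large} thus guarantees the factor $0.65$. The $26$ steps reported there for Algorithm~\ref{alg:1} correspond to an average residual reduction of about $0.58$ per step.
\end{example}

\section{Conclusions}\label{sec:con}

On $\M(d,\sigma,\eta)$ with $\eta(d-\sigma)\ge\max\{\sigma-1,4\}$, the first Ali--Pan scheme with $\lambda E=(D_A+\gamma I)^{-1}$ has a unique worst-case optimal parameter. This parameter and its global convergence factor are given by \eqref{eq:star}. When the asymmetry is small, tuning $\gamma$ produces a square-root acceleration, which the second scheme with $E=D_A^{-1}$ cannot guarantee.

Optimality here is over the class and within the family \eqref{eq:shift}; an individual matrix, or another diagonal $E$, may allow a smaller factor. When $\eta(d-\sigma)<\max\{\sigma-1,4\}$, which includes the symmetric case, we have determined the optimum only in the sense of Theorem~\ref{thm:order}. Its exact value in that range remains open.

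\end{document}
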